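\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}^*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
\newcommand{\nm}[1]{\|#1\|_\infty}

\title{\textbf{AnCor: Guaranteed Corrective Feedback in Q-Iteration\\ via Anchored Distribution Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted Q-iteration can diverge even when its function class contains $Q^*$, and it can amplify approximation error by the horizon $H=1/(1-\gamma)$. Kumar, Gupta and Levine proposed that the training distribution is to blame for such failures, and asked for methods with guaranteed corrective feedback. We determine how much the choice of distribution can achieve for convex classes. For every finite MDP and every closed convex class, there are training distributions under which unmodified least-squares Q-iteration has sup-norm error at most $\max\{\gamma^k\nm{Q_0-Q^*},\eapp\}$ at iteration $k$, up to an arbitrarily small slack. Here $\eapp$ is the distance from $Q^*$ to the class. Reweighting alone therefore gives the tabular rate and the best possible approximation, without Bellman completeness and without error accumulation. We then ask what a rule must observe to find good weights. Rules that see only predictions and exact targets, such as prioritized replay, can succeed in polynomially many iterations on all realizable $d$-dimensional convex classes if and only if $\gamma\le 1/2$. Above this threshold they need $e^{\Theta(d)}$ iterations. Polynomially many sampled transitions remove the barrier: with them, our rule AnCor reaches error $\eps$ in $O(dH\log^2(2H/\eps))$ iterations, for every discount factor and any number of states.
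\end{abstract}

\section{Introduction}

Value-based reinforcement learning fits a Q-function to targets computed from its own previous estimate. The Bellman backup contracts errors in the sup norm, but the least-squares fit can expand them again. The standard analysis avoids this problem by assuming that the function class is nearly closed under backups, and it still pays for the fitting errors of all past iterations~\cite{munos05,munos08}. If one assumes only that the class contains $Q^*$, the iteration can diverge~\cite{tvr96}.

Kumar, Gupta and Levine~\cite{discor} located the difficulty in the training distribution. They observed that training on the states an agent visits need not reduce the error there, and called this an absence of \emph{corrective feedback}. They then posed the problem of choosing, at each iteration, the distribution that brings the fit closest to $Q^*$. Their algorithm, DisCor, comes from a relaxation of this problem and performs well empirically. Two basic questions remain. Do corrective distributions always exist? If they do, what must one know in order to find them?

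We answer both questions for convex function classes. First, corrective distributions always exist, and they do more than stabilize the iteration (Theorem~\ref{thm:main}). They replace the \emph{sum} in the usual error-propagation recursion by a \emph{maximum}. The error falls at the rate of tabular value iteration until it reaches that of the best function in the class.

Second, Bellman errors alone do not reveal these distributions. For every $\gamma>1/2$, every rule that chooses weights from past predictions and targets can be forced to make no progress for exponentially many iterations, even with unlimited memory and computation. The threshold $1/2$ is exact (Theorem~\ref{thm:lower}).

Third, a small amount of information about the dynamics is enough. Our rule, \textbf{AnCor}, uses the Bellman errors to select a few state-action pairs, samples their next states, and sets the weights accordingly. It converges from every initialization, with the hard-max backup, under realizability alone (Theorem~\ref{thm:ancor}). Table~\ref{tab} summarizes the results.

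\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
The rule observes predictions, targets, and & Discount & Iterations to reach error $\eps$\\
\midrule
$Q^*$ & any & $O(H\log(2/\eps))$\\
$\widetilde O(dH^6/\eps^2)$ sampled transitions & any & $O(dH\log^2(2H/\eps))$\\
no transitions & $\gamma\le 1/2$ & $O(d\log(2/\eps))$\\
no transitions & $\gamma>1/2$ & $e^{\Theta(d)}$ for fixed $\gamma$ and $\eps\le 0.9$\\
\bottomrule
\end{tabular}
\caption{Reweighted fitted Q-iteration on a convex class of dimension $d$ that contains $Q^*$ and has values in $[-1,1]$. The last row is a worst-case lower bound with a matching upper bound.}
\label{tab}
\end{table}

\section{Preliminaries}

We consider a finite MDP with reward $r$, transition kernel $P$ and discount $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. Action sets may depend on the state. Let $\X$ be the set of state-action pairs $x=(s,a)$. Inequalities, products and maxima of functions on $\X$ are pointwise. The Bellman optimality operator is
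\[
(\B Q)(x)=r(x)+\gamma\,\E_{s'\sim P(\cdot|x)}[V_Q(s')],\qquad V_Q(s)=\max_a Q(s,a),
\]
and its fixed point is $Q^*$. We repeatedly use that, for any constant $c$,
\begin{equation}\label{eq:mono}
Q\le Q'+c\quad\Longrightarrow\quad \B Q\le \B Q'+\gamma c .
\end{equation}

The function class $\Qc\subseteq\R^\X$ is nonempty, closed and convex. Examples are linear classes, with or without convex parameter constraints, and kernel balls. Its dimension is that of its affine hull, which we assume to be at least one. Its approximation error is $\eapp=\min_{f\in\Qc}\nm{f-Q^*}$, and we call $\Qc$ \emph{realizable} if $\eapp=0$. Fitted Q-iteration (FQI) with training distributions $p_1,p_2,\dots$ starts at some $Q_0\in\Qc$ and computes
\begin{equation}\label{eq:fqi}
Q_k=\Pi_{p_k}\B Q_{k-1},\qquad \Pi_p\,y=\arg\min_{f\in\Qc}\ \sum_x p(x)\,(f(x)-y(x))^2 .
\end{equation}
All training distributions have full support, so the fit is unique. It is the function $f\in\Qc$ satisfying
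\begin{equation}\label{eq:vi}
\sum_x p(x)\,(f(x)-y(x))\,(h(x)-f(x))\ge 0\qquad\text{for all }h\in\Qc .
\end{equation}

\paragraph{Setup for analysis.} As in the exact setting of~\cite{fu19,discor}, the targets $\B Q_{k-1}$ are available at all pairs. This separates the effect of the distribution from exploration and sampling error. Corollary~\ref{cor:sampled} also treats sampled targets. A \emph{rule} chooses $p_k$ and controls nothing else. It may not change the targets, the loss or the class, and it may not clip or average the iterates. We measure error in the sup norm, which bounds the on-policy value error used in~\cite{discor}.

\section{Corrective Feedback from Bellman Errors Alone}

We begin with an example showing that the accuracy of the targets is not enough to determine good weights. We then prove a lower bound for all rules based on Bellman errors.

\subsection{A Didactic Example}

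Take the two-state chain of~\cite{tvr96}. There is one action, rewards are zero, both states move to the second state, and $\Qc=\{(w,2w):w\in\R\}$. Under weights $(q,1-q)$, one iteration maps $w$ to
\[
2\gamma\,\frac{2-q}{4-3q}\,w .
\]
The two targets are equal, so they are equally inaccurate. DisCor's final weights depend on a pair only through its next-state distribution, so they leave a uniform buffer uniform. The multiplier is then $6\gamma/5$, and the iteration diverges for $\gamma>5/6$. As $q\to0$, the multiplier tends to the tabular rate $\gamma$. The weight belongs on the second state, because that is where the \emph{fit} overshoots its target in the direction away from $Q^*$.

\subsection{Theoretical Analysis}

In this example the features show which overshoot is harmful. In general they do not, and one may hope to learn it from the history of training.

\begin{definition}
An \emph{error-only rule} knows the states, the actions, $r$, $\gamma$ and $\Qc$. It chooses $p_k$ as an arbitrary, possibly randomized, function of $Q_0,\B Q_0,\dots,Q_{k-1},\B Q_{k-1}$.
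\end{definition}

This includes the exact form of prioritized replay~\cite{schaul16}, with any priority function and any use of stale or accumulated errors. It does not include DisCor, which also propagates errors along transitions.

\begin{theorem}[Sharp threshold for error-only rules]\label{thm:lower}
Consider realizable classes $\Qc\subseteq[-1,1]^\X$ of dimension at most $d$.
\begin{enumerate}
\item[(a)] Let $\gamma>1/2$ and let $d$ be sufficiently large given $\gamma$. For every error-only rule there are an MDP and such a class, with $Q_0=0\in\Qc$, for which, with probability at least $1/2$,
\[
\nm{Q_k-Q^*}>0.9\qquad\text{for all } k\le \exp\!\big(c\,(2\gamma-1)^2d\big).
\]
Here $c>0$ is an absolute constant.
\item[(b)] For $\gamma\le1/2$, some error-only rule always achieves $\nm{Q_k-Q^*}\le 2\,(2\gamma)^k\big(1-\frac1{2d+2}\big)^k$.
\item[(c)] For every $\gamma$ and $\eps\in(0,1)$, some error-only rule has error at most $\eps$ after $(2H/\eps)^{O(d)}$ iterations.
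\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
The full proof is in Appendix~\ref{app:lower}. For (a), we build a polytope with exponentially many vertices, one of which is $Q^*$. Under \emph{every} weighting, the least-squares fit of the reward vector is a mixture of only a constant number of vertices. The transitions are chosen so that the backup of every such mixture is exactly the reward vector again, unless the mixture uses $Q^*$. Each iteration therefore tests a constant number of candidates and reveals nothing else.
\end{proof}

\section{Optimal Distributions for Corrective Feedback}

The obstacle in Theorem~\ref{thm:lower} is a lack of information. We now show that good distributions always exist.

\subsection{Anchored Regression}

Fix any function $g$ in the class, which we call the \emph{anchor}. The next lemma says that reweighting can place the fit between the target and the anchor, at all pairs simultaneously.

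\begin{lemma}[Anchored regression]\label{lem:anchor}
Let $y\in\R^\X$, $g\in\Qc$, $\eta>0$, and let $\mu$ be a distribution with full support. There is a distribution $p\ge\mu\big/\big(1+\nm{y-g}^2/(4\eta^2)\big)$ whose fit $f=\Pi_py$ satisfies $(f-y)(f-g)\le\eta^2$. In particular,
\begin{equation}\label{eq:between}
\min\{y,g\}-\eta\ \le\ f\ \le\ \max\{y,g\}+\eta .
\end{equation}
\end{lemma}

\begin{proof}[Proof (sketch)]
Solve the regression under $\mu$ with the desired inequalities as constraints. Each constraint is an interval with the target in its interior. An active constraint therefore pushes the fit toward the target, just as extra weight on that pair would. The Lagrange multipliers can thus be absorbed into the weights. See Appendix~\ref{app:main}.
\end{proof}

We call the resulting $p$ the \emph{anchored distribution} with anchor $g$ and tolerance $\eta$. It is obtained from one convex program. The extra weight goes only to pairs that maximize
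\[
2(f-y)(f-g)=(f-y)^2+(f-g)^2-(y-g)^2 .
\]
For $g=Q^*$, the three squares are the Bellman error, the error of the new fit, and the error of the target. Prioritized replay increases weights with the first, and DisCor decreases them with an estimate of the third. The second enters with a positive sign, whereas the distribution derived in~\cite[Section 4]{discor} decreases with it.

\subsection{Error Propagation without Accumulation}

For $\Delta\in\R^\X$, let $(\bar P\Delta)(x)=\E_{s'\sim P(\cdot|x)}\max_{a'}\Delta(s',a')$.

\begin{theorem}[Reweighting removes error accumulation]\label{thm:main}
Take any finite MDP, any closed convex class $\Qc$, any $Q_0,g\in\Qc$ and any $\eta>0$. There are distributions $p_1,p_2,\dots$ such that FQI satisfies $|Q_k-Q^*|\le\Delta_k+\eta\gamma^k$ at every pair and every iteration, where
\begin{equation}\label{eq:delta}
\Delta_0=|Q_0-Q^*|,\qquad \Delta_k=\max\big\{\,|g-Q^*|,\ \gamma\bar P\Delta_{k-1}\big\}.
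\end{equation}
If $g$ is a best approximation of $Q^*$, then
\begin{equation}\label{eq:main}
\nm{Q_k-Q^*}\le\max\big\{\gamma^k\nm{Q_0-Q^*},\ \eapp\big\}+\eta\gamma^k .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. DisCor tracks the recursion $\Delta_k=|Q_k-\B Q_{k-1}|+\gamma P^{\pi_{k-1}}\Delta_{k-1}$, which adds up the fitting errors of all iterations. In~\eqref{eq:delta} these errors do not appear, even though the targets may lie far from the class.

Apart from the slack, \eqref{eq:main} cannot be improved. No function in the class has error below $\eapp$, so on \emph{every} instance the error converges to the smallest possible value. For one absorbing pair with zero reward and $\Qc=[\eapp,\infty)$, the error is exactly $\max\{\gamma^kQ_0,\eapp\}$. Convexity cannot simply be dropped. On the same MDP with $\Qc=\{0,1\}$ and $\gamma>1/2$, the iterate $1$ never moves.

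Anchored distributions retain a polynomial fraction of the base distribution $\mu$. As a result, the guarantee survives sampling.

\begin{corollary}[Sampled FQI]\label{cor:sampled}
Let $\Qc\subseteq[-1,1]^\X$ have dimension $d$, let $|r|\le1$, and let $\eps,\delta\in(0,1)$. Put $n=\lceil H\log(4H/\eps)\rceil$. Suppose that iteration $k$ draws $m$ independent pairs $x_i\sim p_k$, draws one next state $s_i'$ for each, and fits the values $r(x_i)+\gamma V_{Q_{k-1}}(s_i')$ by unweighted least squares over $\Qc$. For $m=O(nd^2H^4/(\delta\eps^4))$ and a suitable adaptive choice of the $p_k$, we have $\nm{Q_n-Q^*}\le\eapp+\eps$ with probability at least $1-\delta$.
\end{corollary}

A planner that must choose its own samples can need $e^{\Omega(d)}$ of them under linear realizability~\cite{weisz21}. By Corollary~\ref{cor:sampled}, ordinary FQI needs only polynomially many once it is told where to sample.

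\section{Anchored Correction (AnCor) Algorithm}

Theorem~\ref{thm:main} uses an anchor close to $Q^*$, which a learner does not have. AnCor (Algorithm~\ref{alg}) learns the anchor while FQI runs.

\paragraph{Intuitive explanation.} The rule would like to test a proposed anchor $g$ by looking at $\B g$. It cannot do so, because it sees only the backups of the iterates, and $g$ need not be the fit under any weighting. Instead it anchors FQI at $g$ for a while. We call this a \emph{probe}. If a target rises too far above $g$, then $g$ violates the inequality $Q\ge\B Q$ at that pair, and sampled next states show how to move $g$. If this never happens, the iterates become approximate upper bounds on $Q^*$. A target far below $g$ then proves that $g$ is too high there. If neither event occurs, $g$ is close to $Q^*$.

\begin{algorithm}[t]
\caption{\textbf{AnCor (Anchored Correction)}}\label{alg}
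\begin{algorithmic}[1]
\STATE Input: tolerance $\theta$, probe length $T$, sample size $m$, initial anchor $g\in\Qc$.
\STATE Begin a probe. Write $Q_0$ for the current FQI iterate.
\FOR{$t=0,\dots,T$}
\STATE Observe $y_t=\B Q_t$ and set $a_t=\max_x\,(Q_t(x)-g(x))_+$.
\STATE If some $x$ has $y_t(x)>g(x)+\gamma a_t+\theta$, report \textsc{low} at $x$ and go to line 10.
\STATE Run one FQI iteration under the anchored distribution with anchor $g$ and tolerance $\theta$.
\ENDFOR
\STATE If some $x$ has $y_T(x)<g(x)-4H^2\theta$, report \textsc{high} at $x$ and go to line 10.
\STATE \textbf{Accept} $g$: use anchor $g$ and tolerance $\theta$ in all later iterations, with no further probes.
\STATE Form $\Lambda$ by~\eqref{eq:cut}, update $g$, and return to line 2.
\end{algorithmic}
\end{algorithm}

\paragraph{Details.} A report at $x$ defines a linear functional on $\R^\X$:
\begin{equation}\label{eq:cut}
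\Lambda(v)=v(x)-\frac\gamma m\sum_{i=1}^m v\big(s_i',\pi_g(s_i')\big)\quad(\textsc{low}),\qquad\qquad \Lambda(v)=-v(x)\quad(\textsc{high}).
\end{equation}
Here $s_1',\dots,s_m'$ are fresh samples from $P(\cdot|x)$, and $\pi_g$ is greedy for $g$. These samples are the rule's only direct access to the dynamics. We give two anchor updates.
\begin{itemize}
\item \emph{Centroid update}, for a class of dimension $d$. Keep a set $C$, initially $\Qc$, and let $g$ be its centroid. After a report, replace $C$ by $\{h\in C:\Lambda(h-g)\ge0\}$. Put $J=\lfloor3d\log(16/\theta)\rfloor$.
\item \emph{Gradient update}, for a class $\{f_w=\langle w,\phi(\cdot)\rangle:w\in W\}$. Here $\|\phi(x)\|\le1$, and $W$ is a closed convex subset of the ball of radius $R$ in a Hilbert space. Keep $g=f_w$. After a report, replace $w$ by the projection of $w+\frac\theta{16}\nabla_w\Lambda(f_w)$ onto $W$. Put $J=\lfloor256R^2/\theta^2\rfloor$.
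\end{itemize}

\begin{theorem}[Guaranteed convergence of AnCor]\label{thm:ancor}
Let $\Qc\subseteq[-1,1]^\X$, let $\eps,\delta\in(0,1)$, and suppose $\eapp\le\eps/(64H^3)$. Set $\theta=\eps/(8H^3)$ and $m=\lceil72\,\theta^{-2}\log((J+1)/\delta)\rceil$. Let $T$ be the least nonnegative integer with $(2T+3)\gamma^T\le\theta$. From any initialization, with probability at least $1-\delta$, AnCor samples at most $Jm$ transitions from at most $J$ pairs, and
\[
\nm{Q_k-Q^*}\le\eps\qquad\text{for all }k\ge(J+1)(T+1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:ancor}. Since $T=O(H\log(2H/\eps))$, the centroid update gives the second row of Table~\ref{tab}. The gradient update avoids computing centroids, and its bounds do not depend on the dimension. In both cases the tolerated approximation error is independent of $d$ and of the number of states. The theorem applies to the hard instances of Theorem~\ref{thm:lower}(a). So access to transitions, which is what distinguishes DisCor from prioritized replay, can give a reweighting rule an exponential advantage.

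\section{Related Work}

Classical error-propagation bounds for fitted value iteration involve the errors of fitting successive Bellman targets~\cite{munos05,munos08}. Averagers and state aggregation are stable without completeness, but they restrict the approximator, and their guarantees lose a factor of order $H$~\cite{gordon95,tvr96}. Xie and Jiang~\cite{xie21} learn from realizability and a strong coverage condition, using a tournament in place of FQI.

For evaluating a fixed policy, it is well known that a suitable distribution restores stability. One can use the on-policy distribution~\cite{tvr97}, emphatic weights~\cite{sutton16}, Kolter's convex correction~\cite{kolter11}, or occupancy ratios~\cite{vdlk-eval}. For control, the weights of~\cite{discor,liu21} are derived from relaxations of a one-step objective, and are not shown to make the iteration converge.

The closest convergence result we know is due to van der Laan and Kallus~\cite{vdlk}. They prove that occupancy-weighted soft FQI contracts locally on convex classes, and they obtain global convergence by annealing the temperature. This requires small approximation error along the temperature path, and their extension to the hard maximum uses an action-gap margin condition. Our results need neither assumption. Their work includes finite-sample offline guarantees, whereas AnCor reads exact targets.

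Our proofs use several standard ideas. The relation between weighted objectives and Pareto-optimal solutions is classical~\cite{geoffrion68}, and Lawson~\cite{lawson61} computes best uniform approximations by reweighted least squares. Lemma~\ref{lem:anchor} is in this tradition, but it controls the distance to a function other than the one being fitted. The inequalities behind \textsc{low} reports are those of approximate linear programming~\cite{schweitzer85,defarias03}. The anchor updates are the centroid method~\cite{newman65} and the perceptron. Nearly orthogonal vectors were used for sample lower bounds in~\cite{du20,weisz21}. Theorem~\ref{thm:lower} needs a different mechanism, because its rules see the exact backup at every pair.

\section{Discussion, Future Work and Open Problems}

For convex classes, the training distribution alone can remove both divergence and error accumulation from fitted Q-iteration. Finding convergent weights can take exponentially many iterations from Bellman errors alone, and takes polynomially many once the rule may also sample transitions.

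These results concern iterations and information. Each AnCor iteration reads all the targets and solves a program with $2|\X|$ bound constraints, so a version for large problems remains to be designed. The exact approximation factor in Theorem~\ref{thm:main} uses an informed anchor, while AnCor loses a factor $O(H^3)$. We do not know the best factor attainable with few transitions. The lower bound uses a polytope class, many actions and hard target updates. Whether it extends to unconstrained linear classes is open. It would also be valuable to identify nonconvex classes, particularly neural networks, for which a form of Lemma~\ref{lem:anchor} holds.

\appendix
\part*{Appendices}

\section{Detailed Proofs for Section 4}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:anchor}}

\paragraph{Step 1: A constrained regression.} Let $l(x)<u(x)$ be the two solutions $t$ of $(t-y(x))(t-g(x))=\eta^2$. Then
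\[
\min\{y,g\}-\eta\le l<\min\{y,g\},\qquad \max\{y,g\}<u\le\max\{y,g\}+\eta .
\]
Let $f$ minimize $\frac12\sum_x\mu(x)(h(x)-y(x))^2$ over the compact set $\{h\in\Qc:l\le h\le u\}$, which contains $g$. Then $(f-y)(f-g)\le\eta^2$, and \eqref{eq:between} holds.

\paragraph{Step 2: Multipliers become weights.} The point $g\in\Qc$ satisfies all the bound constraints strictly, so Slater's condition holds. Hence there are multipliers $\nu^+,\nu^-\ge0$, supported on $\{f=u\}$ and $\{f=l\}$ respectively, such that
\[
\sum_x\big[\mu\,(f-y)+\nu^+-\nu^-\big](x)\,\big(h(x)-f(x)\big)\ge0\qquad\text{for all }h\in\Qc .
\]
We have $f>y$ where $f=u$, and $f<y$ where $f=l$. Set $q=(\nu^++\nu^-)/|f-y|$ at these pairs and $q=0$ elsewhere. The bracket then equals $(\mu+q)(f-y)$. By~\eqref{eq:vi}, $f=\Pi_py$ for $p=(\mu+q)/(1+\sum_xq(x))$.

\paragraph{Step 3: The added mass.} Let $z=(f-y)(f-g)$. Taking $h=g$ above gives $\sum_x(\mu+q)(x)z(x)\le0$. We have $z=\eta^2$ on the support of $q$, and $z\ge-(y-g)^2/4$ everywhere. Therefore $\eta^2\sum_xq(x)\le\nm{y-g}^2/4$, which gives the lower bound on $p$. \qed

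\subsection{Proof of Theorem~\ref{thm:main}}

We have $|\B Q-Q^*|\le\gamma\bar P|Q-Q^*|$ for every $Q$. By~\eqref{eq:between}, an iteration with anchor $g$ and tolerance $\eta_k$ therefore satisfies
\begin{equation}\label{eq:step}
|Q_k-Q^*|\le\max\big\{|g-Q^*|,\ \gamma\bar P|Q_{k-1}-Q^*|\big\}+\eta_k .
\end{equation}
Let $e_0=0$ and $e_k=\gamma e_{k-1}+\eta_k$. The map $\bar P$ is monotone and commutes with adding constants, so induction gives $|Q_k-Q^*|\le\Delta_k+e_k$. The choice $\eta_k=\eta\gamma^k2^{-k}$ gives $e_k\le\eta\gamma^k$. A second induction gives $\nm{\Delta_k}\le\max\{\nm{g-Q^*},\gamma^k\nm{\Delta_0}\}$, which proves~\eqref{eq:main}. \qed

\medskip
With a constant tolerance $\eta$ we have $e_k\le H\eta$, so the same argument gives
\begin{equation}\label{eq:const}
\nm{Q_k-Q^*}\le\max\big\{\nm{g-Q^*},\ \gamma^k\nm{Q_0-Q^*}\big\}+H\eta .
\end{equation}

\subsection{Proof of Corollary~\ref{cor:sampled}}

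\paragraph{Step 1: Coverage.} Let $U$ be the span of $\Qc-\Qc$. By the Kiefer--Wolfowitz theorem~\cite{kw60}, some distribution $\mu_0$ satisfies $\nm v^2\le d\,\E_{\mu_0}[v^2]$ for all $v\in U$. Let $\mu$ be the average of $\mu_0$ and the uniform distribution. Let $g$ be a best approximation of $Q^*$, and let $\eta=\eps/(4H)$.

Condition on $Q_{k-1}$. Apply Lemma~\ref{lem:anchor} to $y=\B Q_{k-1}$ to obtain $p=p_k$ and $f=\Pi_py$. Since $\nm{y-g}\le3$ and $\eta\le1/4$, we have $p\ge\eta^2\mu/3$. Let $\psi(x)\in\R^d$ list the values at $x$ of an $L_2(p)$-orthonormal basis of $U$. Then $\E_p\|\psi\|^2=d$ and $\|\psi(x)\|^2\le D:=6d/\eta^2$.

\paragraph{Step 2: One sampled fit.} Let $\hat y_i$ be the sampled targets, and write the sampled fit as $Q_k=f+\langle w,\psi\rangle$. Put
\[
\hat\Sigma=\frac1m\sum_i\psi(x_i)\psi(x_i)^\top,\qquad \xi=\frac1m\sum_i\psi(x_i)(\hat y_i-f(x_i))-\E_p[\psi\,(y-f)] .
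\]
Adding the optimality condition of the sampled fit, tested at $f$, to~\eqref{eq:vi}, tested at $Q_k$, gives $w^\top\hat\Sigma w\le\langle\xi,w\rangle$. If $\|\hat\Sigma-I\|_F\le1/2$, it follows that $\nm{Q_k-f}\le2\sqrt D\,\|\xi\|$. Moreover, $\E\|\hat\Sigma-I\|_F^2\le Dd/m$ and $\E\|\xi\|^2\le9d/m$. By Markov's inequality,
\[
\Pr\big(\nm{Q_k-f}>\eta\big)\le\frac{4Dd}m+\frac{36Dd}{m\eta^2}\le\frac{240d^2}{m\eta^4}.
\]

\paragraph{Step 3: Iterating.} Take $m=\lceil240nd^2/(\delta\eta^4)\rceil$. With probability at least $1-\delta$, inequality~\eqref{eq:step} holds with $\eta_k=2\eta$ for all $k\le n$. Since $\nm{Q_0-Q^*}\le2H$, inequality~\eqref{eq:const} bounds the final error by $\max\{\eapp,\eps/2\}+\eps/2$. \qed

\section{Proof of Theorem~\ref{thm:ancor}}\label{app:ancor}

The assumptions imply $\nm{Q^*}\le2$, so $\nm{f-Q^*}\le3$ for all $f\in\Qc$. We first show that every outcome of a probe is correct.

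\begin{lemma}\label{lem:probe}
For a probe with anchor $g$:
\begin{enumerate}
\item[(i)] if it reports \textsc{low} at $x$, then $\B g(x)>g(x)+\theta$;
\item[(ii)] if it reports \textsc{high} at $x$, then $g(x)>Q^*(x)+\theta$;
\item[(iii)] if it accepts, then $\nm{g-Q^*}\le7H^3\theta$, and every iterate from step $T$ of the probe onward has error at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Q_t\le g+a_t$, property~\eqref{eq:mono} gives
\begin{equation}\label{eq:ybg}
y_t\le\B g+\gamma a_t .
\end{equation}
This proves (i). Now suppose that there is no \textsc{low} report, so that $y_t\le g+\gamma a_t+\theta$ for all $t\le T$. Then~\eqref{eq:between} gives
\[
y_t-\gamma a_t-2\theta\ \le\ Q_{t+1}\ \le\ g+\gamma a_t+2\theta .
\]
The right inequality gives $a_{t+1}\le\gamma a_t+2\theta$. Since $a_0\le2$, we get $a_t\le2\gamma^t+2H\theta$.

Let $b_t=\max_x(Q^*(x)-Q_t(x))_+$. By~\eqref{eq:mono}, $y_t\ge Q^*-\gamma b_t$. The left inequality and the identity $\gamma H+1=H$ then give
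\[
b_{t+1}\le\gamma b_t+\gamma a_t+2\theta\le\gamma b_t+2\gamma^{t+1}+2H\theta .
\]
Since $b_0\le3$, we get $b_T\le(2T+3)\gamma^T+2H^2\theta$. By the choice of $T$,
\[
a_T\le3H\theta,\qquad b_T\le3H^2\theta .
\]
If the probe reports \textsc{high} at $x$, then $Q^*(x)\le y_T(x)+b_T<g(x)-H^2\theta$. This proves (ii).

If it accepts, then $y_T\ge g-4H^2\theta$, and~\eqref{eq:ybg} gives $\B g\ge g-7H^2\theta$. Applying~\eqref{eq:mono} repeatedly yields $Q^*\ge g-7H^3\theta$. In the other direction, $Q^*\le Q_T+b_T\le g+6H^2\theta$. Finally, by~\eqref{eq:const}, the error at any step $t\ge T$ is at most $\max\{7H^3\theta,3\gamma^T\}+H\theta\le8H^3\theta=\eps$.
\end{proof}

\paragraph{Step 1: Reports separate the anchor from $Q^*$.} Both functionals in~\eqref{eq:cut} satisfy $|\Lambda(v)|\le2\nm v$. Call a report \emph{valid} if $\Lambda(Q^*-g)\ge\theta/2$. Every \textsc{high} report is valid by Lemma~\ref{lem:probe}(ii). For a \textsc{low} report, condition on the history before the samples are drawn. Since $Q^*(x)\ge r(x)+\gamma\E[Q^*(s',\pi_g(s'))]$,
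\[
\E\,\Lambda(Q^*-g)\ \ge\ r(x)+\gamma\E[V_g(s')]-g(x)\ =\ \B g(x)-g(x)\ >\ \theta .
\]
The sampled terms lie in $[-3,3]$. By Hoeffding's inequality, the report is invalid with probability at most $\exp(-m\theta^2/72)\le\delta/(J+1)$. Hence, with probability at least $1-\delta$, none of the first $J+1$ reports is invalid.

Let $g^*\in\Qc$ be a best approximation of $Q^*$. Since $\eapp\le\theta/8$, every valid report satisfies
\begin{equation}\label{eq:margin}
\Lambda(g^*-g)\ge\theta/4 .
\end{equation}
We now show that a run cannot begin with $J+1$ valid reports.

\paragraph{Step 2: The centroid update.} Measure volume in the affine hull of $\Qc$. Every $h$ in $S=g^*+\frac\theta{16}(\Qc-g^*)\subseteq\Qc$ has $\nm{h-g^*}\le\theta/8$. By~\eqref{eq:margin}, it therefore survives every valid update. Also by~\eqref{eq:margin}, $\Lambda$ is not constant on the affine hull.

Gr\"unbaum's theorem~\cite{grunbaum60} states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $j$ valid reports we thus have $(\theta/16)^d\le(1-1/e)^j$, and so $j\le3d\log(16/\theta)$.

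\paragraph{Step 3: The gradient update.} Write $g^*=f_{w^*}$ and $\xi=\nabla_w\Lambda(f_w)$. Then $\|\xi\|\le2$, and~\eqref{eq:margin} reads $\langle\xi,w^*-w\rangle\ge\theta/4$. Projection onto $W$ does not increase the distance to $w^*$. So each valid report decreases $\|w-w^*\|^2$ by at least $\theta^2/32-\theta^2/64=\theta^2/64$. This quantity is initially at most $4R^2$, so $j\le256R^2/\theta^2$.

\paragraph{Step 4: Conclusion.} On the event of Step 1, there are at most $J$ reports, so one of the first $J+1$ probes accepts. Each probe uses at most $T+1$ iterations, and each report uses at most $m$ samples from one pair. Lemma~\ref{lem:probe}(iii) completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Exponential Lower Bound}

\paragraph{Step 1: Parameters.} Set
\[
\alpha=\frac{\gamma-1/2}{7}<\frac1{14},\qquad \kappa=\frac\alpha{16},\qquad K=\Big\lceil\frac2\alpha\Big\rceil,\qquad N=\big\lfloor e^{\kappa^2(d-1)/4}\big\rfloor .
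\]
Then $K\kappa\le1/7$ and $K(\alpha-\kappa)>1$. Take $d$ large enough that $N>K$.

There are unit vectors $z_1,\dots,z_N\in\R^{d-1}$ with $|\langle z_i,z_l\rangle|\le\kappa$ for $i\ne l$. Indeed, for independent normalized random sign vectors, each of the $\binom N2$ pairs fails with probability at most $2e^{-\kappa^2(d-1)/2}$, and these probabilities sum to less than one.

For each $i\in[N]$ and each $I\subseteq[N]\setminus\{i\}$ of size $K$, choose $v_{i,I}=\sum_{l\in I}c_lz_l$ such that
\[
\langle v_{i,I},z_l\rangle=\alpha+\langle z_i,z_l\rangle\qquad\text{for all }l\in I .
\]
The Gram matrix of $(z_l)_{l\in I}$ has unit diagonal and off-diagonal absolute row sums at most $1/7$. So this system has a solution, with $|c_l|\le\frac76(\alpha+\kappa)\le2\alpha$. For $l\notin I$ it follows that $|\langle v_{i,I},z_l\rangle|\le2\alpha K\kappa\le2\alpha/7$. The numbers $\rho_{i,I}(l)=\langle v_{i,I},z_l\rangle-2\alpha$ therefore satisfy, for all $l\in[N]$,
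\begin{equation}\label{eq:rho}
-3\alpha\le\rho_{i,I}(l)\le0,\qquad \rho_{i,I}(l)\le\langle z_i,z_l\rangle-\alpha\quad\text{with equality if }l\in I .
\end{equation}

\paragraph{Step 2: States, rewards and the class.} For each $i\in[N]$ there are three states. State $s_i^A$ has two actions, giving the pairs $A_i$ and $Z_i$. State $s_i^B$ has one action, giving the pair $B_i$. State $s_i^C$ has one action for each set $I$ as above, giving the pairs $C_{i,I}$. There is also an absorbing state $\bot$, with a single pair $Z_0$. Define the reward $r$ and functions $u_1,\dots,u_N$ by
\[
\begin{array}{c|cccc}
 & A_i & B_i & C_{i,I} & Z_i\\\hline
r & 1/2 & -1/2 & 0 & 0\\
u_l & \langle z_i,z_l\rangle-\alpha & \alpha-\langle z_i,z_l\rangle & \rho_{i,I}(l)/(6\alpha) & 0
\end{array}
\]
The class is
\[
\Qc=\Big\{f_\lambda=\sum_l\lambda_lu_l\ :\ \lambda\ge0,\ \sum_l\lambda_l\le1\Big\}\subseteq[-1,1]^\X .
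\]
Each $u_l$ is the image of $(1,z_l)\in\R^d$ under one fixed linear map, so $\Qc$ has dimension at most $d$. Note that $u_i(A_i)=1-\alpha$, that $u_l(A_i)\le-(\alpha-\kappa)$ for $l\ne i$, and that $u_l(C_{i,I})\in[-1/2,0]$.

\paragraph{Step 3: Every weighted fit is sparse.}

\begin{lemma}\label{lem:sparse}
If $p$ has full support and $\Pi_p\,r=f_\lambda$, then $\lambda$ has at most $K$ nonzero entries.
\end{lemma}

\begin{proof}
Write $f=f_\lambda$. Since $f(A_i)\le(1-\alpha)\lambda_i$, the inequality $f(A_i)\ge1/2$ forces $\lambda_i>1/2$. It therefore holds for at most one index, which we call $i_0$.

Suppose that $\lambda$ has more than $K$ nonzero entries. Choose a set $S$ of $K$ of them that avoids $i_0$, and let
\[
v=\sum_{l\in S}u_l+\beta u_{i_0},\qquad \beta=-\frac1{1-\alpha}\sum_{l\in S}u_l(A_{i_0})>0 .
\]
If there is no $i_0$, omit the last term. Then $f-tv\in\Qc$ for small $t>0$, so~\eqref{eq:vi} requires
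\begin{equation}\label{eq:contra}
\sum_xp(x)\,(f(x)-r(x))\,v(x)\le0 .
\end{equation}
The function $v$ vanishes at $A_{i_0}$, at $B_{i_0}$ and at every $Z_i$. At $C_{i,I}$, both $f-r$ and $v$ are nonpositive, so these terms are nonnegative. For $i\ne i_0$ we have $f(A_i)-r(A_i)<0$ and
\[
v(A_i)\le\sum_{l\in S}u_l(A_i)\le1-K(\alpha-\kappa)<0 .
\]
The term at $A_i$ is thus strictly positive. So is the term at $B_i$, where both factors change sign. This contradicts~\eqref{eq:contra}.
\end{proof}

\paragraph{Step 4: Transitions that hide $Q^*$.}

\begin{lemma}\label{lem:hide}
For each $j\in[N]$ there is an MDP $M_j$, with the states, actions and rewards above, in which $Q^*=u_j$, and in which $\B f_\lambda=r$ whenever $\lambda_j=0$ and $\lambda$ has at most $K$ nonzero entries.
\end{lemma}

\begin{proof}
For $f=f_\lambda$, define
\begin{align*}
G^+(f)&=V_f(s_j^A)=\max\{f(A_j),0\},\\
G^-(f)&=V_f(s_j^B)+6\alpha V_f(s_j^C)=\max_I\sum_l\lambda_l\big[\rho_{j,I}(l)-u_l(A_j)\big].
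\end{align*}
Suppose that $\lambda_j=0$ and that $\lambda$ has at most $K$ nonzero entries. Then $f(A_j)\le0$, so $G^+(f)=0$. By~\eqref{eq:rho}, every bracket in $G^-$ is nonpositive, and the sum is zero when $I$ contains the support of $\lambda$. Such an $I$ exists because $N>K$. Hence $G^-(f)=0$ as well. At $u_j$, in contrast, $G^+(u_j)=1-\alpha$ and $G^-(u_j)\le-(1-\alpha)$.

Let $e(x)=u_j(x)-r(x)$. From the table, $|e(x)|\le1/2+2\alpha$. Define the transitions from $x$ as follows.
\begin{itemize}
\item If $e(x)\ge0$, move to $s_j^A$ with probability $e(x)/(\gamma G^+(u_j))$.
\item If $e(x)<0$, let $q=e(x)/(\gamma G^-(u_j))$. Move to $s_j^B$ with probability $q$, and to $s_j^C$ with probability $6\alpha q$.
\end{itemize}
All remaining probability goes to $\bot$. The listed probabilities sum to at most one, because
\[
(\tfrac12+2\alpha)(1+6\alpha)=\tfrac12+5\alpha+12\alpha^2\le\tfrac12+6\alpha=\gamma-\alpha\le\gamma(1-\alpha).
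\]
Every $f\in\Qc$ has $V_f(\bot)=0$, and so
\[
(\B f)(x)=r(x)+e(x)\,\frac{G^\pm(f)}{G^\pm(u_j)},
\]
with the sign $+$ if $e(x)\ge0$ and $-$ otherwise. This gives $\B u_j=u_j$, and it gives $\B f_\lambda=r$ for the sparse mixtures in the statement.
\end{proof}

\paragraph{Step 5: Main argument.} Fix the rule's random seed, and let $n=\lfloor N/(2K)\rfloor$. Consider the reference run that starts at $Q_0=0$ and presents the target vector $r$ at every iteration. This run does not depend on $j$. By Lemma~\ref{lem:sparse}, its iterates $Q_1,\dots,Q_n$ have representations $f_\lambda$ that together use at most $Kn\le N/2$ indices.

Let $j$ be an unused index. The MDPs $M_1,\dots,M_N$ agree on everything the rule knows in advance. By Lemma~\ref{lem:hide} and induction, the run on $M_j$ coincides with the reference run through iteration $n$. All these iterates have $Q_k(A_j)\le0$, whereas $Q^*(A_j)=1-\alpha>0.9$.

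For every seed, at least half of the indices $j$ lead to this failure. By averaging, some fixed $j$ leads to it with probability at least $1/2$. Finally, $\kappa=(2\gamma-1)/224$ and $K$ depends only on $\gamma$. Hence $n\ge\exp(10^{-6}(2\gamma-1)^2d)$ for large $d$. This proves part (a). \qed

\subsection{The Upper Bounds}

\paragraph{Part (b).} We use the Minkowski--Radon inequality~\cite{bf34}. It states that if a compact convex set $C$ of dimension at most $d$ has centroid $g$, then $g-(f-g)/d\in C$ for every $f\in C$. It follows that every point of $C$ is within $\frac d{d+1}\operatorname{diam}C$ of $g$, in any norm.

The rule maintains a bound $R_k\ge\nm{Q_k-Q^*}$, starting with $R_0=2$. The set $C=\{f\in\Qc:\nm{f-\B Q_k}\le\gamma R_k\}$ contains $Q^*$ and has diameter at most $2\gamma R_k$. Use its centroid as the anchor, with tolerance $\gamma R_k/(d+1)$. By~\eqref{eq:step}, we may take
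\[
R_{k+1}=\frac{2d}{d+1}\,\gamma R_k+\frac{\gamma R_k}{d+1}=2\gamma\Big(1-\frac1{2d+2}\Big)R_k .
\]

\paragraph{Part (c).} A probe samples no transitions, so an error-only rule can run it. Take $\theta$ and $T$ as in Theorem~\ref{thm:ancor}. By the usual volume argument, $\Qc$ contains a $(\theta/2)$-net in the sup norm with at most $(1+8/\theta)^d$ points. Probe these points in turn until one is accepted, and keep that anchor.

Some net point $g$ has $\nm{g-Q^*}\le\theta/2$, and hence $\nm{\B g-g}\le\theta$. By Lemma~\ref{lem:probe}(i) and (ii), a probe of this point produces no report. So some probe accepts within $(T+1)(1+8/\theta)^d=(2H/\eps)^{O(d)}$ iterations. By Lemma~\ref{lem:probe}(iii), the error is at most $\eps$ from then on. \qed

\end{document}
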